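# An Exact Solvability Criterion for Variational–Hemivariational Inequalities with Regular Memory and Compact Nonmonotone Part

Claude

*Autonomous unpublished manuscript*

**Abstract:** History-dependent variational–hemivariational inequalities are usually solved under a smallness assumption. We find the condition which replaces it for existence. We consider a coercive inequality in a separable Hilbert space, whose nonmonotone part acts through a compact operator. The memory ranges over the class of regular history-dependent operators, which contains the Lipschitz Volterra and internal-variable operators. We prove that a measurable solution exists for every operator in this class if and only if the solution map of the associated elliptic inequality contains a lower semicontinuous map with nonempty values. When this condition fails, an arbitrarily small memory term destroys all solutions, even locally in time. We then study a contact problem with softening normal compliance. If the steepest descending part of the law is affine, the smallness assumption is necessary and sufficient for solvability with all gaps and all memories. In the scalar version of the problem, no smallness is needed when the memory is regular and the law satisfies a sign condition and is analytic, with bounded derivative, in a strip.

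**Keywords:** variational–hemivariational inequality; history-dependent operator; smallness assumption; lower semicontinuous multifunction; nonexistence; normal compliance

**MSC:** 47J20; 49J40; 49J53; 34A60; 74M15

## 1. Introduction

Contact problems with nonmonotone interface laws lead to variational–hemivariational inequalities [1–3]. When the material or the interface has memory, the problem is to find $u:[0,T]\to H$ such that

$$
\begin{aligned}
u(t)\in K,\quad &(Au(t),v-u(t))_H+\varphi(\mathcal Su(t),v)-\varphi(\mathcal Su(t),u(t))\\
&+j^0(\mathcal Su(t),u(t);v-u(t))\ge 0\qquad\forall\,v\in K.
\end{aligned}\tag{1}
$$

Here $K$ is a convex subset of a Hilbert space $H$, the operator $A$ is strongly monotone, $\varphi(w,\cdot)$ is convex, and $j^0(w,\cdot\,;\cdot)$ is the Clarke derivative of a locally Lipschitz function $j(w,\cdot)$. The history-dependent operator $\mathcal S$ takes values in a Banach space $X$. Since $X$ may be a product, (1) covers problems with several memory terms and a load. Freezing the memory at a value $w\in X$ gives the elliptic inequality

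$$
u\in K,\quad (Au,v-u)_H+\varphi(w,v)-\varphi(w,u)+j^0(w,u;v-u)\ge 0\qquad\forall\,v\in K,\tag{2}
$$

whose set of solutions we denote by $\Sigma(w)$. Thus (1) reads $u(t)\in\Sigma(\mathcal Su(t))$.

The standard theory of (1) rests on a *smallness assumption*: the strong monotonicity of $A$ must strictly exceed the lack of monotonicity of $\partial j$. See [2–5] and, most recently, [6]. This assumption makes $\Sigma$ single-valued and Lipschitz continuous. Sofonea [4] showed that elliptic inequalities on bounded sets remain solvable when it is relaxed to an equality, but his history-dependent theorem keeps the strict inequality. This raises a basic question. Is smallness needed for the existence of solutions to (1) and, if it is not, what is?

The theory of differential inclusions offers several sufficient conditions. One is convexity of the set of velocities, used for differential variational inequalities in [7]. Another is cyclic monotonicity [8]; see [9] for recent work on nonconvex right-hand sides. A third is lower semicontinuity, due to Bressan [10] and Łojasiewicz [11], after Antosiewicz and Cellina [12]. Ricceri [13] and Bielawski and Górniewicz [14] solved implicit differential equations by finding a lower semicontinuous map inside the relevant solution map. These two papers are the closest to ours.

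Our main result is that this third condition is also necessary. Assume that (2) is coercive and that its nonmonotone part acts through a compact operator. Let $\Sigma_*$ be the largest lower semicontinuous map contained in $\Sigma$. We prove that

> *inequality (1) has a measurable solution for every regular history-dependent operator if and only if $\Sigma_*(w)\neq\emptyset$ for all $w\in X$.*

Regularity is a compactness property, given in Definition 1, which the usual memory operators have. The sufficiency part adapts the selection method of [10–12,15]. The necessity part is the main novelty. For any $w_0$, we construct an arbitrarily small history-dependent perturbation of $w_0$ which confines all solutions to $\Sigma_*(w_0)$.

We draw three further conclusions.

- In the equality case of the smallness assumption, with the load among the parameters, solvability for every regular memory is equivalent to *uniqueness* for (2).
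- For elastic contact with a piecewise linear softening law, smallness with the sharp trace constant is *necessary and sufficient* for existence with all gaps and all memories.
- For the scalar version of this problem, every Gaussian regularization of the same law gives existence for every regular memory, however strong the softening.

Section 2 collects the tools, and Section 3 studies inequality (2). Section 4 contains the existence theorem. Section 5 contains its converse and the criterion. In Section 6 we treat the equality case and give smooth examples without solutions. Section 7 is devoted to the contact problem, and Section 8 to concluding remarks.

## 2. Preliminaries

Throughout the paper, $H$ is a real separable Hilbert space and $X$ is a real Banach space. We omit the indices of norms and inner products when the space is clear. We use the standard properties of the Clarke derivative [16]: it is sublinear in the direction and jointly upper semicontinuous.

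Let $I=[a,b]$ with $a<b$. For $B\subset H$, let $\mathcal M(B)$ be the set of functions $u\in L^1(I;H)$ such that $u(t)\in B$ a.e.

**Definition 1.** *An operator $\mathcal S:L^1(I;H)\to C(I;X)$ is history-dependent with constant $L>0$ if*

$$
\|\mathcal Su_1(t)-\mathcal Su_2(t)\|\le L\int_a^t\|u_1(s)-u_2(s)\|\,ds\qquad\forall\,u_1,u_2\in L^1(I;H),\ t\in I.
$$

*It is regular if, in addition, $\mathcal S(\mathcal M(B))$ is relatively compact in $C(I;X)$ for every compact set $B\subset H$.*

A history-dependent operator defined on continuous functions, as in [2,4], extends uniquely to $L^1(I;H)$. The value $\mathcal Su(t)$ depends only on the restriction of $u$ to $[a,t]$. In particular, $\mathcal Su(a)$ does not depend on $u$, and we call it the *initial value* of $\mathcal S$.

**Example 1.** Let $Y$ be a Banach space and let $\mathcal Su(t)=\Psi(t,x(t))$, where $x:I\to Y$ is given by

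$$
x(t)=\int_a^tk(t,s,u(s))\,ds\qquad\text{or by}\qquad \dot x=G(t,x,u),\quad x(a)=x_0 .
$$

Assume that $\Psi$, $k$, $G$ are continuous, and Lipschitz continuous in $x$ and $u$, uniformly in the time variables. Then $\mathcal S$ is a regular history-dependent operator. In the first case, regularity follows from the theorems of Mazur and Arzelà–Ascoli. In the second case, the same theorems apply to each Picard iterate, and the iterates converge uniformly with respect to $u\in\mathcal M(B)$.

**Definition 2.** *A map $\Phi:X\to2^H$, possibly with empty values, is lower semicontinuous (l.s.c.) if $\operatorname{dist}(u,\Phi(w_n))\to0$ whenever $w_n\to w$ and $u\in\Phi(w)$. Here $\operatorname{dist}(u,\emptyset)=+\infty$.*

The set on which an l.s.c. map has nonempty values is open. Lower semicontinuity is preserved by arbitrary unions, by taking the closure of the values, and by intersecting the values with a fixed open set.

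We recall two results. The first is Theorem 5(b) of [4].

**Theorem 1.** *Let $K\subset H$ be nonempty, closed and convex. Let $A:H\to H$ be demicontinuous and strongly monotone with constant $m_A$, and let $\psi:H\to\mathbb R$ be convex and lower semicontinuous. Let $g:H\to\mathbb R$ be locally Lipschitz, with $g^0(v_1;v_2-v_1)+g^0(v_2;v_1-v_2)\le\alpha_g\|v_1-v_2\|^2$ for all $v_1,v_2$ and some $\alpha_g<m_A$. Then, for each $f\in H$, the inequality*

$$
u\in K,\quad (Au,v-u)+\psi(v)-\psi(u)+g^0(u;v-u)\ge(f,v-u)\qquad\forall\,v\in K
$$

*has a unique solution, and this solution is a Lipschitz function of $f$.*

The second is due to Fryszkowski [15]. A subset of $L^1(I;H)$ is *decomposable* if, together with $u$ and $v$, it contains $1_Eu+1_{I\setminus E}v$ for every measurable $E\subset I$.

**Theorem 2.** *Let $Q$ be a compact metric space. Every l.s.c. map from $Q$ to the nonempty closed decomposable subsets of $L^1(I;H)$ has a continuous selection.*

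Finally, $\beta(B)$ denotes the Hausdorff measure of noncompactness of a bounded set $B$. It is the infimum of the numbers $\rho$ such that $B$ is covered by finitely many balls of radius $\rho$.

## 3. The Parametric Elliptic Inequality

We study (2) under the following assumptions.

$$
K\text{ is a nonempty closed convex subset of }H.\tag{3}
$$

$$
A:H\to H\text{ is demicontinuous and strongly monotone with constant }m_A>0.\tag{4}
$$

$$
\left\{\begin{array}{l}
\varphi:X\times H\to\mathbb R\text{ is convex and lower semicontinuous in its second variable, and}\\
\varphi(w_1,v_2)-\varphi(w_1,v_1)+\varphi(w_2,v_1)-\varphi(w_2,v_2)\le\alpha_\varphi\|w_1-w_2\|\,\|v_1-v_2\|.
\end{array}\right.\tag{5}
$$

$$
\left\{\begin{array}{l}
j:X\times H\to\mathbb R\text{ is locally Lipschitz in its second variable, and there is a compact}\\
\text{linear operator }\gamma\text{ from }H\text{ to a Hilbert space such that}\\
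j^0(w_1,v_1;v_2-v_1)+j^0(w_2,v_2;v_1-v_2)\\
\qquad\le\alpha_1\|\gamma(v_1-v_2)\|^2+\alpha_2\|w_1-w_2\|\,\|v_1-v_2\|.
\end{array}\right.\tag{6}
$$

$$
\left\{\begin{array}{l}
\text{There exist }v_0\in K,\ c_0\ge0\text{ and }c_1<m_A\text{ such that}\\
j^0(0,v;v_0-v)\le c_0+c_1\|v-v_0\|^2\quad\forall\,v\in K.
\end{array}\right.\tag{7}
$$

The inequalities in (5) and (6) hold for all $w_i\in X$ and $v_i\in H$, with nonnegative constants. In contact problems, $\gamma$ is a trace operator. The coercivity condition (7) holds, for instance, if $K$ is bounded or if $j(0,\cdot)$ is Lipschitz continuous. The smallness assumption, which we do not impose, is $\alpha_1\|\gamma\|^2<m_A$.

**Proposition 1.** *Assume (3)–(7). Then:*

(a) *there exists $c>0$ such that, for all $u\in\Sigma(w)$ and $u_i\in\Sigma(w_i)$,*

$$
\|u\|\le c\,(1+\|w\|),\tag{8}
$$

$$
\|u_1-u_2\|\le c\,\big(\|w_1-w_2\|+\|\gamma(u_1-u_2)\|\big);\tag{9}
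$$

(b) *if $w_n\to w$ and $u_n\in\Sigma(w_n)$, then a subsequence of $\{u_n\}$ converges to an element of $\Sigma(w)$;*

(c) *$\Sigma(w)$ is nonempty and compact for every $w\in X$.*

**Proof.** Take $v_1=v$ and $v_2=v+sz$ in (6) and divide by $s>0$. Use $-j^0(w_2,v_2;-z)\le j^0(w_2,v_2;z)$ and let $s\to0$. This gives

$$
j^0(w_1,v;z)\le j^0(w_2,v;z)+\alpha_2\|w_1-w_2\|\,\|z\|.\tag{10}
$$

(a) Let $\xi_0$ be a subgradient of $\varphi(0,\cdot)$ at $v_0$. We test (2) with $v_0$ and use (4), (5), (7) and (10) to obtain

$$
(m_A-c_1)\|u-v_0\|^2\le c_0+\big(\|Av_0\|+\|\xi_0\|+(\alpha_\varphi+\alpha_2)\|w\|\big)\|u-v_0\|.
$$

This implies (8). Next, we test the inequality for $u_1$ with $u_2$ and the inequality for $u_2$ with $u_1$. The sum is

$$
m_A\|u_1-u_2\|^2\le\alpha_1\|\gamma(u_1-u_2)\|^2+(\alpha_\varphi+\alpha_2)\|w_1-w_2\|\,\|u_1-u_2\|,
$$

which implies (9).

(b) By (8) and the compactness of $\gamma$, a subsequence of $\{\gamma u_n\}$ converges. By (9), the corresponding subsequence of $\{u_n\}$ converges to some $u\in K$. By (5) and (10), we may replace $w_n$ with $w$ in the inequality for $u_n$, up to an error which tends to zero. Taking the upper limit yields $u\in\Sigma(w)$.

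(c) Compactness follows from (b). For $z\in H$, let $Jz$ be the solution given by Theorem 1 with

$$
\psi=\varphi(w,\cdot),\qquad g=j(w,\cdot)+\tfrac{\alpha_1}2\|\gamma\,\cdot\|^2,\qquad f=\alpha_1\gamma^*\gamma z .
$$

The map $J$ is continuous and compact. If $z=\lambda Jz$ with $\lambda\in[0,1]$, then $u=Jz$ satisfies (2) with the additional term $\alpha_1(1-\lambda)(\gamma u,\gamma(v-u))$ on the left. For $v=v_0$ this term is at most $\alpha_1\|\gamma v_0\|^2/4$. The proof of (8) therefore bounds $u$ independently of $\lambda$. By Schaefer's theorem $J$ has a fixed point, which belongs to $\Sigma(w)$. □

**Definition 3.** *We denote by $\Sigma_*$ the union of all l.s.c. maps $\Phi:X\to2^H$ such that $\Phi(w)\subset\Sigma(w)$ for all $w$. The elements of $\Sigma_*(w)$ are the persistent solutions of (2).*

Thus $\Sigma_*$ is the largest l.s.c. map contained in $\Sigma$. Its values are compact and may be empty. Largest l.s.c. submaps were studied by Brown [17] in connection with continuous selections.

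## 4. An Existence Result

By a *solution* of (1) on $[0,\tau]$ we mean a function $u\in L^1(0,\tau;H)$ such that $u(t)\in\Sigma(\mathcal Su(t))$ for a.e. $t\in(0,\tau)$. It is essentially bounded, by (8). A *local solution* is a solution on $[0,\tau]$ for some $\tau\in(0,T]$. We do not require continuity, since beyond the smallness assumption a solution may have to jump between branches of $\Sigma$.

**Theorem 3.** *Assume (3)–(7). Let $\Phi\subset\Sigma$ be l.s.c. with closed values, and let $\mathcal S$ be a regular history-dependent operator on $[0,T]$ with initial value $w_0$.*

(a) *If $\Phi(w_0)\ne\emptyset$, then (1) has a local solution such that $u(t)\in\Phi(\mathcal Su(t))$ a.e.*

(b) *If $\Phi(w)\neq\emptyset$ for all $w\in X$, then such a solution exists on $[0,T]$.*

**Proof.** Let $L$ be the constant of $\mathcal S$ and let $c$ be the constant in (8) and (9). We work on an interval $[0,\tau]$ with $4cL\tau\le1$. For a nonempty bounded set $B\subset H$, put

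$$
Q(B)=\overline{\operatorname{conv}}\,\mathcal S(\mathcal M(B)),\qquad W(B)=\{w(t):w\in Q(B),\ t\in[0,\tau]\},\qquad \Theta(B)=\overline{\Sigma(W(B))},
$$

where $Q(B)\subset C([0,\tau];X)$. The proof has four steps.

*Step (i). We have $\beta(\Theta(B))\le\beta(B)/2$.* Let $\rho>\beta(B)$ and let $D$ be a finite $\rho$-net for $B$. Each element of $\mathcal M(B)$ is a.e. within $\rho$ of an element of $\mathcal M(D)$. Hence $Q(B)$ lies within $L\tau\rho$ of $Q(D)$, which is compact by regularity. It follows that $\beta(W(B))\le L\tau\beta(B)$.

Now let $W\subset X$ be bounded and let $\delta>0$. By (8), the set $\gamma(\Sigma(W))$ is relatively compact. We can therefore divide the pairs $(w,u)$ with $w\in W$ and $u\in\Sigma(w)$ into finitely many classes, in each of which $w$ varies by at most $2\beta(W)+\delta$ and $\gamma u$ by at most $\delta$. Using (9) and letting $\delta\to0$, we obtain $\beta(\Sigma(W))\le2c\,\beta(W)$. The claim follows.

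*Step (ii). There is a nonempty compact set $B$ with $\Theta(B)\subset B$.* Let $\bar w=\mathcal S0$, and let $B_0$ be the closed ball with center $0$ and radius $R=2c(1+\max_{[0,T]}\|\bar w\|)$. Then

$$
\|w(t)-\bar w(t)\|\le L\tau R\qquad\forall\,w\in Q(B_0),\ t\in[0,\tau],\tag{11}
$$

and (8) gives $\Theta(B_0)\subset B_0$. The closed sets $B_{n+1}=\Theta(B_n)$ decrease and contain $\Sigma(w_0)$. By Step (i), their intersection $B$ has the required properties.

*Step (iii). Existence on $[0,\tau]$.* The set $Q=Q(B)$ is compact and convex. In case (b), $\Phi$ has nonempty values on $W(B)$. By (11), the same is true in case (a) if $\tau$ was chosen small enough. For $w\in Q$, let

$$
\mathcal N(w)=\{u\in L^1(0,\tau;H): u(t)\in\Phi(w(t))\text{ a.e.}\}\subset\mathcal M(B).
$$

This set is closed and decomposable. The map $t\mapsto\Phi(w(t))$ is l.s.c., hence measurable, and has nonempty compact values. Therefore every measurable function has a measurable nearest-point projection onto it [18, Section 8.2]. In particular, $\mathcal N(w)\ne\emptyset$.

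If $w_n\to w$ in $Q$ and $u\in\mathcal N(w)$, let $u_n$ be such a projection of $u$ onto $\Phi(w_n(\cdot))$. Then $u_n\to u$ a.e. by lower semicontinuity, and in $L^1$ by dominated convergence. So $\mathcal N$ is l.s.c., and Theorem 2 provides a continuous selection $\sigma$. By Schauder's theorem, $\mathcal S\circ\sigma:Q\to Q$ has a fixed point $w$. The function $u=\sigma(w)$ is the desired solution, and its values lie in $B$. This proves (a).

*Step (iv). Continuation.* In case (b), suppose that we have a solution on $[0,a]$ with values in a compact set. Fixing this function as the past defines a regular history-dependent operator on $[a,T]$, with the same constant $L$. The previous steps extend the solution by a time $1/(4cL)$, or up to $T$. Finitely many repetitions prove (b). □

## 5. The Converse Result and the Solvability Criterion

We now show that a small memory term can eliminate all the nonpersistent solutions of (2) at once.

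**Theorem 4.** *Assume (3)–(7), and let $w_0\in X$ and $\varepsilon>0$. There exists a regular history-dependent operator $\mathcal S$ on $[0,T]$, with initial value $w_0$ and constant $\varepsilon$, such that:*

(a) *$\|\mathcal Su(t)-w_0\|\le\varepsilon$ for all $u$ and $t$;*

(b) *every local solution of (1) satisfies $u(t)\in\Sigma_*(w_0)$ a.e.*

*In particular, if $\Sigma_*(w_0)=\emptyset$, then (1) has no local solution.*

The proof uses only the compactness of the values of $\Sigma$. The theorem therefore holds for the inclusion $u(t)\in\Sigma(\mathcal Su(t))$ with any compact-valued map $\Sigma$.

For $I=[a,b]$, let $\mathbb P_\varepsilon(I)$ be the set of history-dependent operators $\mathcal P$ on $I$, with constant $\varepsilon$, whose range is relatively compact in $C(I;X)$ and which satisfy

$$
\|\mathcal Pu(t)\|\le\varepsilon,\qquad \mathcal Pu(a)=\mathcal Pu(b)=0\qquad\forall\,u,\ t.
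$$

A *trajectory* of $w+\mathcal P$ is a function $u\in L^1(a,\tau;H)$, with $a<\tau\le b$, such that $u(t)\in\Sigma(w+\mathcal Pu(t))$ a.e. For a closed set $C\subset H$, let $d_C=\min\{1,\operatorname{dist}(\cdot,C)\}$. This function is $1$-Lipschitz, and $d_\emptyset=1$.

**Definition 4.** *A closed set $C\subset H$ is enforceable at $w$ if, for every interval $I=[a,b]$ and every $\varepsilon>0$, there exists $\mathcal P\in\mathbb P_\varepsilon(I)$ such that every trajectory $u\in L^1(a,\tau;H)$ of $w+\mathcal P$ satisfies*

$$
\int_a^\tau d_C(u(t))\,dt\le\varepsilon.
$$

The choice $\mathcal P=0$ shows that $\Sigma(w)$ is enforceable at $w$. A closed set which contains an enforceable set is enforceable. We need two further stability properties.

**Proposition 2.** *If $w_n\to w$ and $C$ is enforceable at each $w_n$, then $C$ is enforceable at $w$.*

**Proof.** Given $I=[a,b]$ and $\varepsilon$, choose $n$ with $\|w_n-w\|\le\varepsilon/2$ and a compact interval $I'\subset(a,b)$ with $|I\setminus I'|\le\varepsilon/2$. Let $\mathcal P'\in\mathbb P_{\varepsilon/2}(I')$ be given by Definition 4 at $w_n$. Let $\zeta:I\to[0,1]$ be continuous, equal to $1$ on $I'$ and to $0$ at $a$ and $b$. Then

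$$
\mathcal Pu(t)=\zeta(t)(w_n-w)+\mathcal P'(u|_{I'})(t)
$$

has the required properties, the last term being extended by zero outside $I'$. □

The next proposition is the core of the argument. It combines two approximate constraints into one exact constraint.

**Proposition 3.** *Let $C_1$ and $C_2$ be enforceable at $w$. For every interval $I$ and every $\varepsilon>0$, there exists $\mathcal P\in\mathbb P_\varepsilon(I)$ such that every trajectory of $w+\mathcal P$ takes its values in $C_1\cap C_2$ a.e. In particular, $C_1\cap C_2$ is enforceable at $w$.*

**Proof.** We may assume that $I=[0,b]$. Write $d_i=d_{C_i}$ and, for $u\in L^1(I;H)$, set

$$
x(t)=\int_0^t\big(d_1(u)-d_2(u)\big)ds,\qquad y(t)=\int_0^t\min\{d_1(u),d_2(u)\}\,ds,\qquad r(t)=y(t)+\max_{s\le t}|x(s)|.
$$

The function $r$ is continuous and nondecreasing, and

$$
r(\tau)=0\iff u(t)\in C_1\cap C_2\ \text{ for a.e. }t\in(0,\tau).\tag{12}
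$$

The maps $u\mapsto x$ and $u\mapsto r$ are history-dependent, with constants $2$ and $3$. Their ranges are relatively compact in $C(I)$, by the Arzelà–Ascoli theorem.

*Step (i). For all $\rho,\delta>0$ there exists $\mathcal Q\in\mathbb P_\delta(I)$ with the following property. If $u\in L^1(I;H)$ and $u(t)\in\Sigma(w+\mathcal Qu(t))$ a.e. on an interval $[t',t'']\subset I$, then*

$$
r(t'')\le r(t')+\rho.\tag{13}
$$

We share the time between the two constraints, as in pulse-width modulation. Let $N\in\mathbb N$ and $\eta>0$, to be fixed below. Divide $I$ into $N$ *blocks* of length $h=b/N$, and each block into $N$ equal *slots*. For each slot $J$, Definition 4 provides operators $\mathcal P_{J,1},\mathcal P_{J,2}\in\mathbb P_\eta(J)$ associated with $C_1$ and $C_2$. If $J$ is the $i$-th slot of the block starting at $s$, put

$$
\theta_J=\min\Big\{1,\Big(\frac{Nx(s)}h-i+1\Big)^+\Big\},\qquad
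\mathcal Qu=\theta_J\,\mathcal P_{J,1}(u|_J)+(1-\theta_J)\,\mathcal P_{J,2}(u|_J)\quad\text{on }J.
$$

The function $\mathcal Qu$ vanishes at the endpoints of the slots, so it is continuous. The operator $\mathcal Q$ is bounded by $\eta$, has relatively compact range, and is history-dependent with constant $\eta(1+4N/h)$.

In each block, at most one of the weights $\theta_J$ lies in $(0,1)$. All of them equal $1$ if $x(s)\ge h$, and all equal $0$ if $x(s)\le0$.

Let $u$ be as in the claim, and let $J$ be a slot starting in $[t',t'')$. If $\theta_J=1$, the restriction of $u$ to $J\cap[t',t'']$ is a trajectory of $w+\mathcal P_{J,1}$. The integral of $d_1(u)$ over this set is then at most $\eta$. If $\theta_J=0$, the same is true for $d_2(u)$. The slots with $0<\theta_J<1$, together with a slot containing $t'$, have total length at most $2h$. Hence

$$
y(t'')-y(t')\le2h+N^2\eta.
$$

Next, let $m=\max_{s\le t'}|x(s)|$, and suppose that $x(t)>m+h$ for some $t\in[t',t'']$. Let $\sigma\in[t',t)$ be the last time before $t$ at which $x=m+h$. All the weights equal $1$ in every block starting in $[\sigma,t]$. Therefore

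$$
x(t)-x(\sigma)\le\int_\sigma^td_1(u)\,ds\le h+N^2\eta .
$$

The symmetric argument, with $d_2$, applies if $x(t)<-m-h$. Thus $|x|\le m+2h+N^2\eta$ on $[t',t'']$, and

$$
r(t'')-r(t')\le4h+2N^2\eta.
$$

We first choose $N$ such that $4h\le\rho/2$. Then we choose $\eta$ such that $2N^2\eta\le\rho/2$ and $\eta(1+4N/h)\le\delta$. This proves the claim.

*Step (ii). Construction of $\mathcal P$.* For $k\ge1$, let $\rho_k=4^{-k}$. Let $\chi_k:\mathbb R\to[0,1]$ be the trapezoidal function which equals $1$ on $[2\rho_k,3\rho_k]$ and vanishes outside $(\rho_k,4\rho_k)$. These open intervals are pairwise disjoint, and $\chi_k$ has Lipschitz constant $1/\rho_k$. Let $\mathcal Q_k$ be given by Step (i), with $\rho=\rho_k/2$ and $\delta=\delta_k=\varepsilon2^{-k}\rho_k/4$. Define

$$
\mathcal Pu(t)=\sum_{k\ge1}\chi_k(r(t))\,\mathcal Q_ku(t).
$$

The $k$-th term is bounded by $\delta_k$, has relatively compact range, and is history-dependent with constant $\delta_k(1+3/\rho_k)\le\varepsilon2^{-k}$. The series converges uniformly in $u$ and $t$, so $\mathcal P\in\mathbb P_\varepsilon(I)$.

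Let $u$ be a trajectory of $w+\mathcal P$ on $[0,\tau]$, extended by zero to $I$, and suppose that $r(\tau)>0$. For large $k$, there are times $t'<t''\le\tau$ with $r(t')=2\rho_k$ and $r(t'')=3\rho_k$. On $[t',t'']$ we have $\mathcal Pu=\mathcal Q_ku$. Then (13) gives $\rho_k\le\rho_k/2$, a contradiction. Hence $r(\tau)=0$, and we conclude by (12). □

**Proof of Theorem 4.** Let $E(w)\subset\Sigma(w)$ be the intersection of all the sets which are enforceable at $w$.

We claim that $E(w)$ is itself enforceable at $w$. Let $\delta\in(0,1)$. The compact set $\{v\in\Sigma(w):d_{E(w)}(v)\ge\delta\}$ does not meet $E(w)$. It is therefore disjoint from a finite intersection $C$ of enforceable sets, among which we include $\Sigma(w)$. By Proposition 3, $C$ is enforceable. Since $d_{E(w)}<\delta$ on $C$, we have $d_{E(w)}\le d_C+\delta$ on $H$; this also holds if $C=\emptyset$. As $\delta$ is arbitrary, the claim follows.

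Next, $E$ is l.s.c. Otherwise there exist $w_n\to w$, $u\in E(w)$ and $\rho>0$ such that the set $C=\{v:\|v-u\|\ge\rho\}$ contains every $E(w_n)$. Then $C$ is enforceable at each $w_n$ and, by Proposition 2, at $w$. This gives $u\in E(w)\subset C$, which is false.

Consequently, $E\subset\Sigma_*$. We apply Proposition 3 on $[0,T]$ with $C_1=C_2=E(w_0)$, and take $\mathcal S=w_0+\mathcal P$. □

We can now state the main result of the paper.

**Theorem 5.** *Assume (3)–(7), and let $w_0\in X$.*

(a) *Inequality (1) has a solution on $[0,T]$ for every regular history-dependent operator if and only if $\Sigma_*(w)\neq\emptyset$ for all $w\in X$.*

(b) *It has a local solution for every regular history-dependent operator with initial value $w_0$ if and only if $\Sigma_*(w_0)\ne\emptyset$.*

(c) *A point $u_0$ belongs to $\Sigma_*(w_0)$ if and only if, for every operator as in (b) and every $\rho>0$, there is a local solution with $\|u(t)-u_0\|\le\rho$ a.e.*

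**Proof.** Statements (a) and (b) follow from Theorem 3, with $\Phi=\Sigma_*$, and from Theorem 4. For (c), let $u_0\in\Sigma_*(w_0)$ and apply Theorem 3(a) to the closure of $\Sigma_*(\cdot)\cap\{v:\|v-u_0\|<\rho\}$. The converse follows from Theorem 4, because $\Sigma_*(w_0)$ is closed. □

## 6. The Equality Case and Smooth Examples

We say that *the load is among the parameters* if $X=X_0\times H$ and, for $w=(\eta,f)$,

$$
\varphi(w,v)=\varphi_0(\eta,v)-(f,v),\qquad j(w,v)=j_0(\eta,v).
$$

This is the situation in viscoelasticity, where the memory contributes to the load.

**Corollary 1.** *Assume (3)–(7), with the load among the parameters and $\alpha_1\|\gamma\|^2\le m_A$. Then (1) is solvable for every regular history-dependent operator if and only if (2) has a unique solution for every $w\in X$.*

**Proof.** If $\Sigma$ is single-valued, then it is continuous by Proposition 1(b), and Theorem 5 applies.

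Conversely, Theorem 5 provides $u\in\Sigma_*(\eta,f)$. Let $u'\in\Sigma(\eta,f)$. By lower semicontinuity, there exist $u_n\in\Sigma(\eta,f+(u'-u)/n)$ with $u_n\to u$. Adding the inequalities for $u_n$ and $u'$ gives

$$
\tfrac1n(u'-u,u_n-u')\ge(m_A-\alpha_1\|\gamma\|^2)\|u_n-u'\|^2\ge0 .
$$

We multiply by $n$ and pass to the limit to find that $u'=u$. □

In the simplest case, the construction of Section 5 can be made explicit and smooth. Fix $\chi\in C_c^\infty(1,4)$ with $0\le\chi\le1$ and $\chi=1$ on $[2,3]$, and put

$$
F(t,z)=\sum_{k\ge1}e^{-k^2}\chi(4^k|z|)\sin(16^k\pi t),\qquad t\in\mathbb R,\ z\in\mathbb R^2.\tag{14}
$$

The derivatives of order $m$ of the $k$-th term are $O(16^{km}e^{-k^2})$. Hence $F$ is of class $C^\infty$, all its derivatives are bounded, and $|F|\le1$.

**Proposition 4.** *Let $\tau>0$. There is no measurable function $v:(0,\tau)\to[-1,1]$ such that*

$$
v(t)F(t,z(t))=|F(t,z(t))|\ \text{ a.e.},\qquad\text{where}\quad z(t)=\int_0^t\big(v(s),1-v(s)^2\big)ds .
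$$

**Proof.** The vector $(v,1-v^2)$ never vanishes, so $z\not\equiv0$. For large $k$, there is then an interval on which $4^k|z|$ goes from $2$ to $3$ while staying in $[2,3]$. On this interval, $v(t)=\operatorname{sign}\sin(16^k\pi t)$ a.e. The second component of $z$ is therefore constant, and the first varies by at most $16^{-k}<4^{-k}$. This is a contradiction. □

**Example 2.** Let $H=X=\mathbb R$, $K=[-1,1]$, $Au=u$, $\varphi(w,v)=-wv$ and $j(w,v)=-v^2/2$. The set $K$ is bounded and the smallness assumption holds with equality, as in the elliptic existence results of [4]. By Proposition 4, inequality (1) with

$$
\mathcal Su(t)=F\Big(t,\int_0^t(u,1-u^2)\,ds\Big)
$$

has no local solution. Thus the existence part of [4, Theorem 7] does not extend to the equality case.

**Example 3.** Let $H=X=\mathbb R^3$, $K=[-1,1]^3$, $Au=u$ and $\varphi=0$. Let $\zeta\in C_c^\infty(\mathbb R^3)$ equal $1$ near $K$, and put

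$$
j(w,v)=\zeta(v)\Big(\tfrac12(v_1-1)^2+\tfrac12(v_3-1+v_2^2)^2-F(w)v_2-\tfrac12|v|^2\Big).
$$

Assumptions (3)–(7) hold. Testing (2) one coordinate at a time gives $u_1=1$, $u_3=1-u_2^2$ and $u_2F(w)=|F(w)|$. By Proposition 4, the smooth autonomous *evolutionary* inequality

$$
w(0)=0,\qquad\dot w\in K,\qquad(\dot w,v-\dot w)+j^0(w,\dot w;v-\dot w)\ge0\quad\forall\,v\in K
$$

has no absolutely continuous solution on any interval $[0,\tau]$.

## 7. A Contact Problem with Softening

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded connected Lipschitz domain. Let $\Gamma_1$ and $\Gamma_3$ be disjoint, nonempty, relatively open parts of its boundary. We consider two settings.

**(E)** *Elasticity.* The domain is smooth and $\overline\Gamma_1\cap\overline\Gamma_3=\emptyset$. The space $H=\{v\in H^1(\Omega)^d:v=0\text{ on }\Gamma_1\}$ carries the inner product $\int_\Omega\mathcal E\varepsilon(u)\cdot\varepsilon(v)\,dx$, where $\mathcal E$ is a symmetric, positive definite elasticity tensor, smooth on $\overline\Omega$. The function $\gamma v$ is the normal trace of $v$ on $\Gamma_3$.

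**(S)** *Scalar case.* The space $H=\{v\in H^1(\Omega):v=0\text{ on }\Gamma_1\}$ carries the inner product $\int_\Omega\nabla u\cdot\nabla v\,dx$, and $\gamma v$ is the trace of $v$ on $\Gamma_3$.

Write $L^q=L^q(\Gamma_3)$. In both settings, $\gamma:H\to L^2$ is compact and

$$
\gamma:H\to L^4\quad\text{and}\quad\gamma\gamma^*:L^4\to L^\infty\quad\text{are bounded.}\tag{15}
$$

The first bound is the trace theorem. In case (S), the second is Stampacchia's truncation estimate [19]. In case (E), a traction in $L^4$ defines a bounded functional on $W^{1,6/5}(\Omega)^d$. After a cut-off near $\Gamma_1$, the $L^p$ theory of the traction problem [20,21] shows that the displacement is of class $W^{1,6}$, hence bounded, near $\overline\Gamma_3$.

Given a gap $g\in L^2$ and a law $p:\mathbb R\to\mathbb R$, we look for $u$ such that

$$
(u(t),v)+\int_{\Gamma_3}p(\gamma u(t)-g)\,\gamma v\,da=(\mathcal Su(t),v)\qquad\forall\,v\in H.\tag{16}
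$$

In case (E), this is frictionless contact with normal compliance, and $\mathcal S$ collects the applied forces and the memory. We assume that

$$
p\text{ is Lipschitz with constant }L_p,\quad\text{and}\quad rp(r)\ge-c_p(1+|r|)\text{ for all }r\text{ and some }c_p\ge0.\tag{17}
$$

Let $\alpha\ge0$ be the least number such that $r\mapsto p(r)+\alpha r$ is nondecreasing, and let $P$ be a primitive of $p$. Then (16) has the form (1), with

$$
X=K=H,\qquad Au=u,\qquad\varphi(w,v)=-(w,v),\qquad j(v)=\int_{\Gamma_3}P(\gamma v-g)\,da .
$$

Assumption (6) holds with $\alpha_1=\alpha$. Assumption (7) holds because (17) gives $j^0(v;-v)\le C(1+\|v\|)$. The smallness assumption becomes

$$
\alpha\|\gamma\|^2<1.\tag{18}
$$

Our first result concerns the laws for which

$$
\left\{\begin{array}{l}
p\ge0,\quad p=0\text{ on }(-\infty,0],\quad\alpha>0,\text{ and}\\
p\text{ is affine with slope }-\alpha\text{ on some interval }[r_0-\delta,r_0+\delta],\ \delta>0 .
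\end{array}\right.\tag{19}
$$

This class contains every nonmonotone continuous normal compliance law with finitely many linear pieces. It also contains laws of class $C^\infty$.

**Theorem 6.** *Assume (17) and (19), in setting (E) or (S). Problem (16) has a solution for every gap $g\in L^2$ and every history-dependent operator $\mathcal S$ if and only if (18) holds.*

*More precisely, suppose that (18) fails, and let $f\in H$ with $\gamma f\in L^\infty$. Then there exist $g\in L^\infty$, a unit vector $e\in H$ and a smooth Lipschitz function $\ell:H\to[-1,1]$ such that, for every $\epsilon\in(0,1]$, problem (16) with the regular operator*

$$
\mathcal Su(t)=f+\epsilon F\Big(t,\int_0^t\big(\ell(u),1-\ell(u)^2\big)ds\Big)e\tag{20}
$$

*has no local solution. The gap is nonnegative if $\gamma f$ exceeds a constant depending only on $p$ and the setting.*

**Proof.** If (18) holds, existence follows from [4, Theorem 7]. Assume that $\alpha\|\gamma\|^2\ge1$.

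*Step (i). Choice of a critical contact zone.* Take an increasing family of measurable sets $\omega_s\subset\Gamma_3$, $s\in[0,1]$, with $|\omega_s|=s|\Gamma_3|$. By (15) and Hölder's inequality, the operator $\gamma^*1_{\omega_s}\gamma$ depends continuously on $s$ in norm. Its norm goes from $0$ to $\|\gamma\|^2$, so it equals $1/\alpha$ for some $\omega=\omega_s$. This operator is compact, self-adjoint and nonnegative. Hence there is a unit vector $e$ such that

$$
e=\alpha\gamma^*(1_\omega\gamma e),\qquad\text{and}\qquad\alpha\int_\omega|\gamma v|^2da\le\|v\|^2\quad\forall\,v\in H.\tag{21}
$$

By (15), $\gamma e\in L^\infty$. Put $s_0=\delta/\|\gamma e\|_{L^\infty}$ and

$$
u_0=f-p(r_0)\gamma^*1_\omega,\qquad g=\gamma u_0-r_0\ \text{ on }\omega,\qquad g=M\ \text{ on }\Gamma_3\setminus\omega,
$$

where $M\ge0$ will be chosen below. Then $g\in L^\infty$. Moreover, (15) bounds $\gamma\gamma^*1_\omega$ independently of $\omega$, which proves the assertion on the sign of $g$.

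The operator $\Lambda v=v+\gamma^*(1_\omega\,p(\gamma v-g))$ does not depend on $M$. By (19) and (21), it is monotone and

$$
\Lambda(u_0+se)=f\qquad\text{for }|s|\le s_0.\tag{22}
$$

*Step (ii). Choice of $M$.* Let $|\lambda|\le1$ and $u\in\Sigma(f+\lambda e)$. This means that $u+\gamma^*\xi=f+\lambda e$, where $\xi=p(\gamma u-g)$. With $g_0=\|\gamma u_0-r_0\|_{L^\infty}$ we have $g\ge-g_0$, so

$$
0\le\xi\le L_p(\gamma u+g_0)^+,\qquad \xi\,\gamma u\ge-L_pg_0^2 .
$$

Testing with $u$ gives $\|u\|^2\le(\|f\|+1)\|u\|+L_pg_0^2|\Gamma_3|$. By (15), this bounds $\xi$ in $L^4$, and then

$$
\gamma u=\gamma f+\lambda\gamma e-\gamma\gamma^*\xi
$$

in $L^\infty$. The bounds do not depend on $M$, $\lambda$ or $u$. We take $M$ larger than the last one. Then $\xi=0$ outside $\omega$, and therefore $\Lambda u=f+\lambda e$.

*Step (iii). Nonexistence.* The monotonicity of $\Lambda$ and (22) imply that

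$$
\lambda\big((e,u-u_0)-s\big)\ge0\qquad\text{for }|s|\le s_0 .
$$

Let $\psi:\mathbb R\to[-1,1]$ be smooth, with $\psi(s)=\operatorname{sign}s$ for $|s|\ge s_0$, and put $\ell(v)=\psi((e,v-u_0))$. Then $\lambda\ell(u)=|\lambda|$ whenever $|\lambda|\le1$ and $u\in\Sigma(f+\lambda e)$. If $u$ were a local solution of (16) with the operator (20), the function $t\mapsto\ell(u(t))$ would contradict Proposition 4. □

We now turn to the laws for which

$$
p\text{ extends holomorphically, with bounded derivative, to a strip }|\operatorname{Im}z|<\delta.\tag{23}
$$

Let $\|\gamma\|^2=\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $\gamma^*\gamma$, counted with multiplicity. Define the energy

$$
\mathcal J_w(v)=\tfrac12\|v\|^2+j(v)-(w,v).
$$

**Theorem 7.** *Assume (17) and (23). In setting (S) let $\alpha$ be arbitrary, and in setting (E) assume that $\alpha\mu_2<1$. Then (16) has a solution on $[0,T]$ for every $g\in L^2$ and every regular history-dependent operator $\mathcal S$. It can be chosen so that $u(t)$ is a strict local minimizer of $\mathcal J_{\mathcal Su(t)}$ for a.e. $t$.*

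**Proof.** We show that the local minimizers form an l.s.c. map. The use of analyticity and of a positive eigenfunction to exclude arcs of stable equilibria is familiar from monotone dynamical systems; compare [22]. For $u\in H$, let

$$
L_uv=v+\gamma^*\big(p'(\gamma u-g)\gamma v\big).
$$

This is a self-adjoint compact perturbation of the identity.

*Step (i). There is a bounded linear functional $\pi$ on $H$ such that $\pi(z)\ne0$ whenever $L_u\ge0$, $L_uz=0$ and $z\ne0$.* In case (E), let $\pi=(e_1,\cdot)$, where $e_1$ is an eigenvector for $\mu_1$. On $\ker\pi$ we have $(L_uv,v)\ge(1-\alpha\mu_2)\|v\|^2$, which proves the claim.

In case (S), let $\pi(v)=\int_\Omega v\,dx$. We have $(L_u|z|,|z|)=(L_uz,z)=0$, so $L_u|z|=0$. Both $z$ and $|z|$ are then harmonic in $\Omega$. By the maximum principle, $z$ has a strict sign, and the claim follows.

In particular, $\dim\ker L_u\le1$ whenever $L_u\ge0$.

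*Step (ii). Every $u\in\Sigma(w)$ with $L_u\ge0$ is isolated in $\Sigma(w)$.* Let $D$ be the set of nonisolated points $u$ of $\Sigma(w)$ such that $L_u\ge0$. By dominated convergence, $D$ is closed, hence compact. Suppose that $D\neq\emptyset$, and let $u$ maximize $\pi$ on $D$.

Let $V=\{v\in H:\gamma v\in L^\infty\}$, a Banach space with the norm $\|v\|+\|\gamma v\|_{L^\infty}$. With $a=\gamma u-g$, put

$$
G(v)=v+\gamma^*\big(p(a+\gamma v)-p(a)\big).
$$

For $v\in H$, we have $u+v\in\Sigma(w)$ if and only if $G(v)=0$. In this case (15) gives $\|v\|_V\le C\|v\|_H$. Thus $0$ is a nonisolated zero of $G$ in $V$. By (23), Cauchy's estimates and (15), the map $G:V\to V$ is analytic near $0$, with $G'(v)=L_{u+v}$.

Let $\Pi$ be the orthogonal projection onto $\ker L_u$. By (15), this kernel is contained in $V$. The operator $L_u+\Pi$ is invertible on $H$ by the Fredholm alternative, and then on $V$ by (15). Hence $G+\Pi$ is an analytic diffeomorphism near $0\in V$. Since $0$ is not an isolated zero of $G$, we have $\Pi\ne0$. So $\Pi=(z,\cdot)z$ for a unit vector $z$.

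For small $s$, put $v(s)=(G+\Pi)^{-1}(sz)$. Then

$$
v(0)=0,\qquad v'(0)=z,\qquad G(v(s))=\big(s-(z,v(s))\big)z .
$$

Every small zero $v$ of $G$ equals $v(s)$ with $s=(z,v)$. The analytic function $s-(z,v(s))$ thus has a nonisolated zero at $0$, and vanishes identically. Consequently, $u+v(s)$ is a nonisolated point of $\Sigma(w)$ for all small $s$, and $L_{u+v(s)}v'(s)=0$.

The operator $L_u$ is coercive on $z^\perp$, and $L_{u+v(s)}\to L_u$ in the norm of $\mathcal L(H)$ as $s\to0$. For small $s$, the form of $L_{u+v(s)}$ is therefore nonnegative on $z^\perp$. Since $H=z^\perp\oplus\mathbb Rv'(s)$ and $v'(s)$ lies in its kernel, it is nonnegative on $H$. Hence $u+v(s)\in D$ for all small $s$. This contradicts the choice of $u$, because $\pi(v'(0))=\pi(z)\ne0$.

*Step (iii). Conclusion.* Let $\Phi(w)$ be the set of local minimizers of $\mathcal J_w$. By (17) and the compactness of $\gamma$, the functional $\mathcal J_w$ is coercive and $j$ is weakly sequentially continuous. Hence $\Phi(w)\ne\emptyset$. Moreover, $\Phi(w)$ is contained in the compact set $\{u\in\Sigma(w):L_u\ge0\}$, which is finite by Step (ii). It follows that every local minimizer is strict.

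Let $u\in\Phi(w)$ and $w_n\to w$. Choose a closed ball centered at $u$ on which $u$ is the only minimizer of $\mathcal J_w$, and let $u_n$ minimize $\mathcal J_{w_n}$ on this ball. Then $\mathcal J_w(u_n)\to\mathcal J_w(u)$. This implies $u_n\rightharpoonup u$ and $\|u_n\|\to\|u\|$, so $u_n\to u$. For large $n$, the point $u_n$ is interior to the ball and belongs to $\Phi(w_n)$. Thus $\Phi$ is l.s.c., and Theorem 3(b) completes the proof. □

**Example 4.** In setting (S), let $p$ satisfy (17) and (19), with $\alpha\|\gamma\|^2\ge1$. By Theorem 6, problem (16) can have no solution. The convolution of $p$ with any centered Gaussian density satisfies (17) and (23), and it converges uniformly to $p$ as the variance tends to zero. For each of these regularized laws, (16) is solvable for every gap and every regular memory.

**Example 5.** In setting (S), let $B:H\to H$ be Lipschitz continuous, $f\in C([0,T];H)$ and $y_0\in H$. Quasistatic antiplane shear of a Kelvin–Voigt body with slip-rate dependent friction leads to the problem

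$$
(\dot y(t),v)+(By(t),v)+\int_{\Gamma_3}p(\gamma\dot y(t))\gamma v\,da=(f(t),v)\quad\forall\,v\in H,\qquad y(0)=y_0 .
$$

This is (16) for $u=\dot y$, with $g=0$ and $\mathcal Su(t)=f(t)-B(y_0+\int_0^tu\,ds)$. Theorem 7 gives a solution $y\in W^{1,\infty}(0,T;H)$ for every law satisfying (17) and (23). An example is $p(r)=(a+be^{-r^2})\tanh(r/\rho)$ with arbitrary $a,b,\rho>0$. No relation between the weakening of friction and the viscosity is required.

## 8. Conclusions

For coercive variational–hemivariational inequalities whose nonmonotone part acts through a compact operator, solvability with every regular memory is decided by the elliptic problem alone. It holds exactly when that problem has a persistent solution for each value of the parameter (Theorem 5). In contact problems, the classical smallness assumption is the exact threshold for laws whose steepest descending part is affine (Theorem 6). It can be dropped for the analytic scalar laws of Theorem 7.

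Three questions remain open. First, we do not know whether the regularity of $\mathcal S$ can be removed from Theorem 3. Second, the criterion concerns a whole class of memories, and a particular operator may admit solutions when the criterion fails. The operator (20) is nonlinear and nonlocal in space, so Theorem 6 does not decide the case of linear convolution kernels. Third, for analytic laws in elasticity, we do not know whether the condition $\alpha\mu_2<1$ is needed.

## References

1. Panagiotopoulos, P.D. *Hemivariational Inequalities: Applications in Mechanics and Engineering*; Springer: Berlin, Germany, 1993.
2. Sofonea, M.; Migórski, S. *Variational–Hemivariational Inequalities with Applications*; Chapman & Hall/CRC: Boca Raton, FL, USA, 2018.
3. Han, W.; Sofonea, M. Numerical analysis of hemivariational inequalities in contact mechanics. *Acta Numer.* **2019**, *28*, 175–286.
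4. Sofonea, M. Monotonicity arguments for variational–hemivariational inequalities in Hilbert spaces. *Axioms* **2022**, *11*, 136.
5. Migórski, S.; Bai, Y.; Zeng, S. A new class of history-dependent quasi variational-hemivariational inequalities with constraints. arXiv:2309.04599, 2023.
6. Szafraniec, P. Direct directional sensitivity for variational-hemivariational inequalities with nonlinear history dependence. arXiv:2612.01753, 2026.
7. Pang, J.-S.; Stewart, D.E. Differential variational inequalities. *Math. Program.* **2008**, *113*, 345–424.
8. Bressan, A.; Cellina, A.; Colombo, G. Upper semicontinuous differential inclusions without convexity. *Proc. Amer. Math. Soc.* **1989**, *106*, 771–775.
9. Ivanov, M.; Krastanov, M.; Ribarska, N. Differential inclusions and quasi-Lyapunov functions. arXiv:2511.06100, 2025.
10. Bressan, A. On differential relations with lower continuous right-hand side. An existence theorem. *J. Differ. Equ.* **1980**, *37*, 89–97.
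11. Łojasiewicz, S., Jr. The existence of solutions for lower semicontinuous orientor fields. *Bull. Acad. Polon. Sci. Sér. Sci. Math.* **1980**, *28*, 483–487.
12. Antosiewicz, H.A.; Cellina, A. Continuous selections and differential relations. *J. Differ. Equ.* **1975**, *19*, 386–398.
13. Ricceri, B. Solutions lipschitziennes d'équations différentielles sous forme implicite. *C. R. Acad. Sci. Paris Sér. I* **1982**, *295*, 245–248.
14. Bielawski, R.; Górniewicz, L. A fixed point index approach to some differential equations. In *Topological Fixed Point Theory and Applications*; Lecture Notes in Mathematics 1411; Springer: Berlin, Germany, 1989; pp. 9–14.
15. Fryszkowski, A. Continuous selections for a class of non-convex multivalued maps. *Studia Math.* **1983**, *76*, 163–174.
16. Clarke, F.H. *Optimization and Nonsmooth Analysis*; SIAM: Philadelphia, PA, USA, 1990.
17. Brown, A.L. Set valued mappings, continuous selections, and metric projections. *J. Approx. Theory* **1989**, *57*, 48–68.
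18. Aubin, J.-P.; Frankowska, H. *Set-Valued Analysis*; Birkhäuser: Boston, MA, USA, 1990.
19. Stampacchia, G. Le problème de Dirichlet pour les équations elliptiques du second ordre à coefficients discontinus. *Ann. Inst. Fourier* **1965**, *15*, 189–257.
20. Agmon, S.; Douglis, A.; Nirenberg, L. Estimates near the boundary for solutions of elliptic partial differential equations satisfying general boundary conditions II. *Comm. Pure Appl. Math.* **1964**, *17*, 35–92.
21. Amann, H. Nonhomogeneous linear and quasilinear elliptic and parabolic boundary value problems. In *Function Spaces, Differential Operators and Nonlinear Analysis*; Teubner: Stuttgart, Germany, 1993; pp. 9–126.
22. Jiang, J. Attractors in strongly monotone flows. *J. Math. Anal. Appl.* **1991**, *162*, 210–222.
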